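# The Exact Price of Learning a Double Robust Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representation learning methods for causal inference aim to estimate the average treatment effect consistently when either the outcome or the logit of the propensity score is linear in a learned representation. We determine how accurately this can be done, including the leading constant, when the representation must be found among $M$ candidates from $N$ observations. For outcomes in $[0,1]$, propensity scores in $[\eta,1-\eta]$ and $\log M=o(N)$, the minimax mean squared error over the hardest class of candidates is asymptotically equivalent to

$$\frac{1}{4\eta(1-\eta)N}+\frac{1-3\eta(1-\eta)}{4\eta^2(1-\eta)^2}\Big(\frac{\log M}{N}\Big)^2 .$$

When $\log M$ is proportional to $N$, we identify the limiting risk with a sensitivity bound for a hidden confounder of limited mutual information. In every regime, the answer is unchanged if both models are known to be correct. Thus double robustness has no first-order minimax cost. The upper bounds come from a sequential balancing method with a finite-sample guarantee.

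## 1 INTRODUCTION

Estimating a treatment effect from observational data requires adjustment for the covariates that drive both treatment and outcome. When the covariates are complex, it is common to adjust for a low-dimensional representation of them. The representation is usually learned from the same data, and that search adds to the error of the estimate.

Zeng et al. (2020) combine representation learning with entropy balancing. Their main result (Theorem 2 there) states that their estimator of the average treatment effect (ATE) is consistent if either the outcome regressions or the logit of the propensity score is linear in the representation. Its proof holds the representation fixed and gives no rate. Recent work on generic function classes supplies rates (Gu et al., 2026; Gu, 2026). For $M$ candidates these are of order $N^{-1/2}+(\log M)/N$, up to unspecified constant factors.

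Bounds of that kind leave three questions open. How much error does the search cause? Does it cost more to rely on one of two models than on both? What can be learned once $\log M$ is comparable to $N$, where a rate says nothing?

This paper answers all three by computing the minimax risk to first order for every growth rate of $M$. The contributions are as follows. (i) For $\log M=o(N)$ we obtain the closed form in the abstract, including the window $\log M\asymp\sqrt N$ where both terms matter. (ii) For $\log M\sim\rho N$ we show that the search is exactly as harmful as an unmeasured confounder carrying $\rho$ nats of information per unit. (iii) We show that assuming both models correct improves neither answer. (iv) We give an explicit estimator whose finite-sample bound has both sharp constants and allows both models to be misspecified.

## 2 BACKGROUND

### 2.1 Setup and Assumptions

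We observe $N$ independent copies $Z_i=(X_i,T_i,Y_i)$ of $Z=(X,T,Y)$. Here $X$ lies in a measurable space $\mathcal X$, $T$ is binary, and $Y=Y(T)$. Let $e(x)=P(T=1\mid X=x)$, $f_t(x)=E\{Y(t)\mid X=x\}$ and $f=(f_0,f_1)$. The ATE is $\tau=E\{f_1(X)-f_0(X)\}$.

**Assumption 1 (Ignorability).** $\{Y(0),Y(1)\}$ is independent of $T$ given $X$.

**Assumption 2 (Overlap and boundedness).** $Y(t)\in[0,1]$. For a known $\eta\in(0,1/2)$ and all $x\in\mathcal X$, $e(x)\in[\eta,1-\eta]$ and $f_t(x)\in[0,1]$.

Assumption 2 is stronger than the condition $0<e<1$ of Zeng et al. Some such restriction is needed for uniform guarantees, as the dependence of our lower bound on $\eta$ shows. The law of $X$ is unknown and unrestricted. Define

$$v=\frac1{4\eta(1-\eta)},\qquad \lambda=\frac{\sqrt{1-3\eta(1-\eta)}}{2\eta(1-\eta)}. \tag{1}$$

For a treatment probability such as $p$, $a$ or $e$, we write $p_1=p$ and $p_0=1-p$. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}(a,p)$. Positive constants $c,C$ depend only on $\eta$ and may change from line to line.

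### 2.2 Related Work

**Double robustness.** Augmented inverse probability weighting is due to Robins et al. (1994). The constant $v$ is the largest value of the efficiency bound of Hahn (1998) under Assumption 2. Han and Wang (2013) and Chan and Yam (2014) obtain consistency when one of a fixed number of working models is correct. Bradic et al. (2019) treat sparse models, and van der Laan et al. (2024) use calibration under conditions on the initial fits. Robins and Ritov (1997) show that uniform consistency fails when neither function is restricted.

**Learned nuisance functions.** The closest results are those of Gu et al. (2026) and Gu (2026). For a class with stochastic error $\delta_s$, Gu (2026) attains the order $N^{-1/2}+\delta_s^2$ plus the product of the two approximation errors in the partially linear model. That paper proves a lower bound of the same order and extends the method to the ATE. Hu and Simchi-Levi (2026) settle the order of the risk in the partially linear model with two classes.

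We therefore do not claim the *order* of our bounds as new. The local Rademacher conditions of Gu et al. and Gu also cover classes that our finite dictionaries do not. To our knowledge, the exact risk, its limit in the proportional regime, and the first-order equivalence between one and two correct models are new.

**Entropy balancing and sequential forecasting.** Entropy balancing (Hainmueller, 2012) is double robust for the effect on the treated (Zhao and Percival, 2017). For the ATE its implicit propensity model is not logistic (see Källberg and Waernbaum, 2023), so the weights have to be changed; Section 4 gives an example. We choose them by defensive forecasting (Vovk et al., 2005; Vovk, 2007), and we average scores along the sample as in Luedtke and van der Laan (2016). The lower bounds use soft covering (Wyner, 1975; Han and Verdú, 1993) and the van Trees inequality (Gill and Levit, 1995).

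## 3 DOUBLE ROBUST SEQUENTIAL BALANCING

### 3.1 Proposal: Balancing Against Least Favorable Completions

A *forecast* for a unit is a point $q=(p,b_0,b_1)$ of $\mathcal Q=[\eta,1-\eta]\times[0,1]^2$. We identify it with the law $q(t,y)=p_tb_t^y(1-b_t)^{1-y}$ on $\{0,1\}^2$. These laws form a polytope with eight vertices. The true value at $x$ is $q^*(x)=(e,f_0,f_1)(x)$.

The double robust score of a forecast is

$$\varphi_q(t,y)=b_1-b_0+(2t-1)\frac{y-b_t}{p_t},\qquad |\varphi_q|\le 1/\eta. \tag{2}$$

Its conditional error is

$$R=f_1-f_0-E(\varphi_q\mid X)=(p-e)\sum_{t=0,1}\frac{f_t-b_t}{p_t}. \tag{3}$$

We start from a dictionary of $J$ *candidates*. Each is either a propensity function $\mathcal X\to[\eta,1-\eta]$ or an outcome pair $\mathcal X\to[0,1]^2$, and both kinds are present. A candidate describes only part of $q^*$. The idea is to fill in the other part so as to create the most bias for the least evidence, and then to test the forecast against that completion.

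For $a\in[\eta,1-\eta]$, $\delta\in\mathbb R^2$ and $\sigma=\pm1$, put

$$K(t,y)=\frac{a_t}{p_t}\exp\{4\delta_t(y-b_t)-2\delta_t^2\}, \tag{4}$$

$$H_\sigma(a,\delta)=\frac{\sigma}{\lambda}(p-a)\sum_t\frac{\delta_t}{p_t}-\mathrm{kl}(a,p)-2\sum_ta_t\delta_t^2 . \tag{5}$$

Each candidate yields three *tests* $K^\sigma$, $\sigma\in\{-1,0,1\}$, of the form (4). For a propensity candidate, $a$ is its value at $x$, and

$$\delta_t=\frac{\sigma(p-a)}{4\lambda a_tp_t}. \tag{6}$$

For an outcome candidate, $\delta$ is its value at $x$ minus $(b_0,b_1)$. We take $a=p$ if $\sigma=0$, and otherwise

$$a=\mathrm{clip}_{[\eta,1-\eta]}\ \mathrm{expit}\Big(\mathrm{logit}\,p-\frac\sigma\lambda\sum_t\frac{\delta_t}{p_t}-2\delta_1^2+2\delta_0^2\Big). \tag{7}$$

For $\sigma=\pm1$, (6) maximizes $H_\sigma$ over $\delta$, and (7) maximizes it over $a\in[\eta,1-\eta]$. One further test controls the variance:

$$K^{\rm var}(t,y)=1+\frac{\eta^2}{2\sqrt N}\{\varphi_q(t,y)^2-v\}. \tag{8}$$

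### 3.2 Practical Implementation

Index the $3J+1$ tests by $\ell$. Give the variance test initial weight $w_\ell^0=1/2$ and every other test $w_\ell^0=1/(6J)$. As in entropy balancing, the algorithm uses softmax weights, but it places them on the tests.

**Algorithm 1 (Sequential balancing).** Set $w=w^0$. For $i=1,\dots,N$:

1. Read $X_i$ and form $F_i(q;t,y)=\sum_\ell w_\ell K_\ell(q,X_i;t,y)$.
2. Choose $q^{(i)}\in\arg\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}E_{q'}F_i(q;T,Y)$.
3. Read $(T_i,Y_i)$. Multiply each $w_\ell$ by $K_{\ell,i}=K_\ell(q^{(i)},X_i;T_i,Y_i)$ and renormalize.

Output $\hat\tau=N^{-1}\sum_i\varphi_{q^{(i)}}(T_i,Y_i)$.

Step 2 minimizes a maximum of eight continuous functions of three variables. We fix a measurable minimizer, which exists by the measurable maximum theorem. The output is an augmented weighting estimator with positive unit weights of at most $1/(N\eta)$. Evaluating $F_i$ takes time proportional to $J$, so for exponentially large dictionaries the method is a statistical benchmark rather than an efficient algorithm.

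### 3.3 Theoretical Properties

Proofs are in the Supplementary Materials. The first theorem holds for every dictionary and sample size. Let $\varepsilon_e$ and $\varepsilon_f$ be the $L^2(P_X)$ distances from $e$ and from $f$ to the nearest candidate of the same kind.

**Theorem 1 (Finite-sample double robustness).** *Under Assumptions 1 and 2, with $d=\log(6J)$,*

$$\{E(\hat\tau-\tau)^2\}^{1/2}\le\sqrt{\frac vN}+\lambda\frac dN+C\Big\{\frac{\sqrt d}{N}+\min(\varepsilon_e,\varepsilon_f)\sqrt{\frac dN}+\varepsilon_e\varepsilon_f\Big\}.$$

The algorithm is not told which kind of candidate is better. If one candidate is correct, the remainder is $C\sqrt d/N$, however poor the others are.

Now let $\mathcal H$ be a nonempty class of at most $M$ measurable representations $\Phi:\mathcal X\to\mathbb R^m$. Among laws satisfying Assumptions 1 and 2, define two models:

- $\mathcal P^\cup(\mathcal H)$: for some $\Phi\in\mathcal H$, either $\mathrm{logit}\,e$ or $f$ is affine in $\Phi$.
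- $\mathcal P^\cap(\mathcal H)$: for some $\Phi\in\mathcal H$, both are affine in $\Phi$.

The first is the double robustness hypothesis of Zeng et al., with the representation unknown. For $\bullet\in\{\cup,\cap\}$, let

$$\mathcal R_N^\bullet(M)=\sup_{\mathcal X,\ |\mathcal H|\le M}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P^\bullet(\mathcal H)}E_P(\tilde\tau-\tau)^2 .$$

To describe very large classes, we need a sensitivity bound. Call a law $P$ of $(V,U,T,Y)$ *$\rho$-admissible* if $V$ and $U$ are finite-valued, $Y$ is binary, and

$$\eta\le P(T=1\mid V,U)\le1-\eta,\qquad I(U;T,Y\mid V)\le\rho,$$

where $I$ is conditional mutual information. Let $\tau(P)$ be the ATE obtained by adjusting for $(V,U)$, and define

$$\Delta(\rho)=\sup\tfrac12\{\tau(P^+)-\tau(P^-)\}. \tag{9}$$

The supremum is over pairs of $\rho$-admissible laws with the same $(V,T,Y)$ marginal. Thus $\Delta(\rho)$ is the largest half-width of the identified set when $V$ is observed and $U$ is hidden.

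**Theorem 2 (Exact minimax risk).** *Fix $\eta$. Let $N\to\infty$, with $M=M_N$ and $m=m_N\ge3$ satisfying $m\log N=o(\sqrt N+\log M)$. The following hold for both $\bullet=\cup$ and $\bullet=\cap$.*

*(a) If $\log M=o(N)$, then*

$$\mathcal R_N^\bullet(M)=\{1+o(1)\}\Big\{\frac vN+\lambda^2\Big(\frac{\log M}{N}\Big)^2\Big\}.$$

*(b) If $(\log M)/N\to\rho\in(0,\infty]$, then $\mathcal R_N^\bullet(M)\to\Delta(\rho)^2>0$. For $\rho\ge\log2$,*

$$\Delta(\rho)=\Delta_{\max}:=\frac{1-2\eta}{2(1-\eta)}.$$

*Consequently $\mathcal R_N^\cup(M)/\mathcal R_N^\cap(M)\to1$ for every such sequence, and the risks tend to zero if and only if $\log M=o(N)$.*

Algorithm 1 attains (a) when $(\log M)/\sqrt N$ tends to $0$ or $\infty$. In between, a small randomization decorrelates its bias from its sampling error and gives the sum of squares.

Part (b) relates to the use of the Jensen–Shannon divergence as a measure of imbalance in Zeng et al. The information in (9) equals $I(U;T\mid V)+I(U;Y\mid T,V)$. The first term is the Jensen–Shannon divergence between the treated and control laws of $U$, weighted by the arm proportions and averaged over $V$. So the exact risk is governed by a joint budget for imbalance and outcome information.

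## 4 EXAMPLES

**Why the original weights must change.** Let $\Phi=X$ be uniform on $\{-1,0,1\}$, with $\mathrm{logit}\,e(x)=x\log3$, $Y(1)=X^2$ and $Y(0)=0$. Then $\tau=2/3$, and the law of $X$ among the treated is $(1/6,1/3,1/2)$.

Entropy balancing to the pooled mean, as used in the proof of Zeng et al., tilts this law exponentially to have limiting mean zero. The tilted masses are proportional to $(1/\sqrt{12},1/3,1/\sqrt{12})$. The linear augmentation terms cancel by exact balance. The estimator therefore converges to $\sqrt3/(1+\sqrt3)\ne2/3$. Hence the propensity half of their Theorem 2 fails for those weights. Theorem 2 above shows that its hypothesis does suffice for a different estimator.

**Size of the search cost.** For $\eta=0.1$ we have $v\approx2.78$ and $\lambda\approx4.75$. The search cost overtakes the sampling variance at $\log M\approx0.35\sqrt N$. The class that attains the lower bound in (a) consists of parities of $k=\lceil\log_2(M+1)\rceil$ binary covariates. Each is computed by a ReLU network with one hidden layer of $O(k)$ units.

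## 5 CONCLUSIONS

We have sharpened double robust consistency to an exact description of the attainable error when the representation is learned. While consistency is possible, each nat spent on the search costs $\lambda/N$ in worst-case bias. Beyond that range the search acts as a hidden confounder. The exact formulas concern the hardest class of a given size, and particular classes can be easier. Class-specific constants and efficient computation are left for future work.

# Supplementary Materials

## A THEOREM PROOFS

We allow randomized estimators, since averaging over the randomization cannot increase squared error.

### A.1 Finite-Sample Double Robustness

Theorem 1 needs three lemmas. The first is the source of the constant $\lambda$.

**Lemma 1.** *$H_\sigma(a,\delta)\le0$ for all $a,p\in[\eta,1-\eta]$, $\delta\in\mathbb R^2$ and $\sigma=\pm1$.*

**Proof:** Maximizing over $\delta$ gives

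$$H_\sigma(a,\delta)\le\frac{(a-p)^2}{8\lambda^2}\sum_t\frac1{a_tp_t^2}-\mathrm{kl}(a,p).$$

Put $z_s=p+s(a-p)$ and $z=(2p+a)/3$. Taylor's formula and Jensen's inequality give

$$\mathrm{kl}(a,p)=(a-p)^2\int_0^1\frac{1-s}{z_s(1-z_s)}\,ds\ge\frac{(a-p)^2}{2z(1-z)}.$$

With $h=\eta(1-\eta)$, it therefore suffices to show

$$z(1-z)\Big\{\frac1{ap^2}+\frac1{(1-a)(1-p)^2}\Big\}\le4\lambda^2=\frac{1-3h}{h^2}. \tag{S1}$$

As a quadratic in $a$, $z(1-z)$ has a nonnegative constant term, so $z(1-z)/a$ is convex in $a$. As a quadratic in $p$, it has nonnegative constant and linear coefficients, so $z(1-z)/p^2$ is convex in $p$. The symmetry $(a,p)\mapsto(1-a,1-p)$ handles the second summand.

The left side of (S1) is thus convex in each variable separately, and is maximized at a corner of the square. At the two corners with $a=p$ it equals $(1-3h)/h^2$. At the other two it equals $z(1-z)/h^2$, and $z(1-z)\le1/4\le1-3h$. ∎

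The next lemma is the defensive forecasting argument.

**Lemma 2.** *Let $F(q;t,y)$ be continuous in $q$, with $E_qF(q;T,Y)\le1$ for all $q\in\mathcal Q$. Then some $q\in\mathcal Q$ satisfies $E_{q'}F(q;T,Y)\le1$ for all $q'\in\mathcal Q$. In particular, under Algorithm 1,*

$$W_n=\sum_\ell w_\ell^0\prod_{i\le n}K_{\ell,i}$$

*is a nonnegative supermartingale with $W_0=1$.*

**Proof:** View $\mathcal Q$ as a compact convex set of laws in $\mathbb R^4$, and $F(q)$ as a vector in $\mathbb R^4$. By Brouwer's theorem, $q\mapsto\mathrm{Proj}_{\mathcal Q}\{q+F(q)\}$ has a fixed point. At that point $\langle F(q),q'-q\rangle\le0$ for all $q'\in\mathcal Q$, which is the first claim.

All our tests are positive, continuous in $q$ and convex in $y$. Hoeffding's lemma gives $E_qK\le1$ for (4). For (8), write $x_t=b_t-1/2$. By Cauchy–Schwarz,

$$E_q\varphi_q^2=\frac1{4p(1-p)}+(x_1-x_0)^2-\sum_t\frac{x_t^2}{p_t}\le v .$$

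So the first claim applies to $F_i$. Finally, $W_i/W_{i-1}=F_i(q^{(i)};T_i,Y_i)$. By convexity in $y$, its mean given $X_i$ and the past is at most its mean under the binary law $q^*(X_i)\in\mathcal Q$. That mean is at most one. ∎

**Lemma 3.** *Fix $x$, a forecast $q$ and a candidate. Consider the part of $q^*(x)$ that the candidate models. Let $\epsilon$ be its distance from the candidate's value, and $s$ its distance from the corresponding part of $q$. Then:*

1. *$|\log K^\sigma|\le C(s+\epsilon)$ for $\sigma\in\{-1,0,1\}$.*
2. *$E(\log K^0\mid X=x)\ge2\eta s^2-C\epsilon^2$.*
3. *$\sigma R/\lambda\le E(\log K^\sigma\mid X=x)+C\epsilon\{|q-q^*(x)|+\epsilon\}$ for $\sigma=\pm1$.*

**Proof:** For a propensity candidate, $|a-p|\le s+\epsilon$ and $|\delta|\le C|a-p|$. For an outcome candidate, $|\delta|\le s+\epsilon$ and $|a-p|\le C|\delta|$. This proves claim 1.

With $D_t=f_t-b_t$,

$$
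\begin{aligned}
E(\log K\mid X=x)&=\sum_te_t\{\log(a_t/p_t)+4\delta_tD_t-2\delta_t^2\}\\
&=\mathrm{kl}(e,p)-\mathrm{kl}(e,a)+2\sum_te_t\{D_t^2-(D_t-\delta_t)^2\}.
\end{aligned}\tag{S2}
$$

When $\sigma=0$, we have $\delta=0$ for a propensity candidate and $a=p$ for an outcome candidate. Claim 2 follows, using $\mathrm{kl}(e,p)\ge2(e-p)^2$ and $\mathrm{kl}(e,a)\le C(e-a)^2$.

For claim 3, hold $(q,a,\delta)$ fixed and regard (S2) minus $\sigma R/\lambda$ as a function of $(e,f)$:

$$G(e,f)=-H_\sigma(e,D)-\mathrm{kl}(e,a)-2\sum_te_t(D_t-\delta_t)^2 .$$

We first show that $G\ge0$ when the candidate is correct at $x$.

*(a) Correct propensity candidate.* Here $e=a$. Since $\delta$ maximizes the quadratic $H_\sigma(a,\cdot)$,

$$H_\sigma(a,D)=H_\sigma(a,\delta)-2\sum_ta_t(D_t-\delta_t)^2.$$

Thus $G=-H_\sigma(a,\delta)\ge0$ by Lemma 1.

*(b) Correct outcome candidate.* Here $D=\delta$, so $-G=H_\sigma(e,\delta)+\mathrm{kl}(e,a)$. This is affine in $e$, and it is the tangent line to $H_\sigma(\cdot,\delta)$ at $a$. Since $a$ maximizes that function on $[\eta,1-\eta]$, the tangent is at most $H_\sigma(a,\delta)\le0$ on the interval.

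In general, move $(e,f)$ along a segment of length $\epsilon$ to the point where the candidate is correct. By (3) and the first line of (S2), the gradient of $G$ on this segment has norm at most

$$C\{|a-p|+|\delta|+|q-q^*(x)|+\epsilon\}\le C\{|q-q^*(x)|+\epsilon\}.$$

Claim 3 follows. ∎

**Proof of Theorem 1:** Let $\varphi_i(z)$ be the score that step $i$ would assign to an observation $z$. This function is determined by $Z_1,\dots,Z_{i-1}$. Write $E_i$ for expectation given those observations, and $P\varphi_i=\int\varphi_i\,dP$. Set

$$\zeta_i=\varphi_i-P\varphi_i,\qquad B=\sum_i(\tau-P\varphi_i),\qquad S=\sum_iP\varphi_i^2 .$$

Then

$$N(\hat\tau-\tau)=\sum_i\zeta_i(Z_i)-B. \tag{S3}$$

If $\xi_i$ is adapted and $|\kappa\xi_i|\le1$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ shows that $\exp\sum_i(\kappa E_i\xi_i-\kappa\xi_i-\kappa^2E_i\xi_i^2)$ is a supermartingale. Apply this to the bounded variables $\xi_i=\log K_{\ell,i}$, and note that $\sum_i\xi_i\le\log(W_N/w_\ell^0)$. For deterministic $0<\kappa\le c\le1$ we get

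$$\sum_iE_i\log K_{\ell,i}\le\log\frac1{w_\ell^0}+\kappa\sum_iE_i(\log K_{\ell,i})^2+\frac{2\mathcal E}{\kappa}. \tag{S4}$$

We use (S4) five times. We take $\mathcal E$ to be the largest positive part of the logarithms of $W_N$ and of the five terminal supermartingale values. Lemma 2 and Markov's inequality give $P(\mathcal E>u)\le6e^{-u}$.

*Forecast errors.* Let $A_e=\sum_iE_i|p^{(i)}-e(X_i)|^2$ and $A_f=\sum_iE_i|b^{(i)}-f(X_i)|^2$. Apply (S4) to the $\sigma=0$ test of the nearest candidate of each kind, with $\kappa$ a small constant. Claims 1 and 2 of Lemma 3 give

$$A_e\le C(d+N\varepsilon_e^2+\mathcal E),\qquad A_f\le C(d+N\varepsilon_f^2+\mathcal E).$$

*Bias.* Let $\varepsilon=\min(\varepsilon_e,\varepsilon_f)$. Apply (S4) to the $\sigma=\pm1$ tests of a candidate attaining $\varepsilon$. By (3), $B$ is the sum of the conditional means of $R$. Claims 1 and 3 and Cauchy–Schwarz give

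$$\frac{|B|}{\lambda}\le d+C\kappa(d+N\varepsilon^2+\mathcal E)+\frac{2\mathcal E}\kappa+C\varepsilon\sqrt{N(A_e+A_f)}+CN\varepsilon^2 .$$

Choose $\kappa=c(d+N\varepsilon^2)^{-1/2}$. Since $d\ge1$,

$$|B|\le\lambda d+C(1+\mathcal E)\{\sqrt d+\varepsilon\sqrt{Nd}+N\varepsilon_e\varepsilon_f\}. \tag{S5}$$

*Variance.* We have $|K^{\rm var}-1|\le1/(2\sqrt N)$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So (S4) with $\kappa=c$ gives

$$S\le Nv+C\sqrt N(1+\mathcal E). \tag{S6}$$

The martingale in (S3) has $L^2$ norm at most $(ES)^{1/2}\le\sqrt{Nv}+C$. Combining this with (S5) proves the theorem. ∎

### A.2 Theorem 2(a): Upper Bound

Since $\mathcal P^\cap\subset\mathcal P^\cup$, it suffices throughout to prove upper bounds for $\cup$ and lower bounds for $\cap$.

**The dictionary.** For each $\Phi$, the bounded functions affine in $\Phi$ form a normed space of dimension at most $m+1$ under the supremum norm. By the volume bound, any subset of a ball of radius $C$ has a $1/N$-net of at most $(CN)^{m+1}$ of its own points.

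Apply this to the affine functions with values in $[\mathrm{logit}\,\eta,\mathrm{logit}(1-\eta)]$, and to those with values in $[0,1]$. Take the expits of the first net and all pairs from the second, for every $\Phi\in\mathcal H$. For all $P\in\mathcal P^\cup(\mathcal H)$, some candidate is then within $2/N$ of $e$ or of $f$ in supremum norm. Moreover,

$$d\le d_N:=\log M+Cm\log N=\log M+o(\sqrt N+\log M). \tag{S7}$$

Theorem 1 bounds the root mean squared error by $\{1+o(1)\}\{\sqrt{v/N}+\lambda(\log M)/N\}$, uniformly in $\mathcal H$ and $P$. Passing to subsequences, assume $(\log M)/\sqrt N\to r\in[0,\infty]$. If $r=0$ or $r=\infty$, we are done. Suppose now that $0<r<\infty$.

**Randomization.** We must remove the cross term between the two parts of (S3). To do so, we train the algorithm on a slightly perturbed sample while scoring the original one.

Use $n=N-\lceil N^{3/4}\rceil$ main observations, and keep the rest in reserve. Fix $L>0$. Draw $\theta$ from the density $\mu$ obtained by rescaling $2\sin^2(\pi u)$ from $[0,1]$ to $[0,L/\sqrt n]$. Its Fisher information is $4\pi^2n/L^2$.

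Run Algorithm 1 with horizon $n$, updating the weights at step $i$ with an observation $\tilde Z_i$ chosen as follows. With probability $2\theta/\eta$, draw a fresh reserve observation $Z'$, and then set $\tilde Z_i=Z'$ with probability

$$\frac12+\frac\eta4\{\varphi_i(Z')-\varphi_i(Z_i)\}.$$

In all other cases set $\tilde Z_i=Z_i$. Now $\varphi_i$ is determined by $\tilde Z_1,\dots,\tilde Z_{i-1}$. Output $\tilde\tau=n^{-1}\sum_i\varphi_i(Z_i)$, or $0$ if the reserve runs out.

Given $\theta$, the number of reserve draws is binomial with mean $O(\sqrt n)$. It exceeds $N^{3/4}$ with probability $o(1/N)$. All errors are bounded, so we may analyze an unlimited reserve. The $O(\cdot)$ terms below may depend on $\eta$, $L$ and $r$, but not on $P$ or $\mathcal H$.

Given $\theta$ and the past, $z$ is replaced by $z'$ with probability $s(z,z')=\theta/\eta+\theta\{\varphi_i(z')-\varphi_i(z)\}/2$. Hence $\tilde Z_i$ has $P$-density

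$$1-\int s(z,z')\,dP(z')+\int s(z',z)\,dP(z')=1+\theta\zeta_i(z).$$

So, given $\theta$, the training sequence has density $\Lambda_\theta=\prod_i\{1+\theta\zeta_i(z_i)\}$ with respect to $P^n$. Successive conditioning gives

$$\int\Lambda_\theta^2\,dP^n\le(1+\theta^2/\eta^2)^n\le e^{L^2/\eta^2}.$$

For fixed $P$, both $B$ and $S$ are functions of the training sequence alone. Under $P^n$, (S5) and (S6) give

$$(|B|-\lambda d_N)_+\le O(n^{1/4})(1+\mathcal E),\qquad (S-nv)_+\le O(\sqrt n)(1+\mathcal E).$$

Cauchy–Schwarz transfers the resulting moment bounds to the perturbed law. Write $n(\tilde\tau-\tau)=\Xi-B$, where $\Xi=\sum_i\zeta_i(Z_i)$ is still a martingale. We obtain

$$E\Xi^2\le ES\le nv+o(n),\qquad EB^2\le n\lambda^2r^2+o(n). \tag{S8}$$

**The cross term.** Let

$$\Psi=\partial_\theta\log\Lambda_\theta=\sum_i\frac{\zeta_i(\tilde Z_i)}{1+\theta\zeta_i(\tilde Z_i)}.$$

Given $\theta$, both $\Xi$ and $\Psi$ are martingales for the full history. Their increments are bounded, and they differ by $O(\theta)$ except on an event of conditional probability $O(\theta)$. Hence $E(\Xi-\Psi)^2=O(\sqrt n)$.

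Since $\mu$ vanishes at its endpoints, integration by parts and Cauchy–Schwarz give

$$|E(\Psi B)|=\Big|\int\mu(\theta)\,\partial_\theta E(B\mid\theta)\,d\theta\Big|=\Big|\int\mu'(\theta)E(B\mid\theta)\,d\theta\Big|\le\frac{2\pi\sqrt n}{L}(EB^2)^{1/2}.$$

Together with (S8), this yields

$$\limsup_{N\to\infty} N\,\mathcal R_N^\cup(M)\le v+\lambda^2r^2+\frac{4\pi\lambda r}{L}.$$

Let $L\to\infty$. ∎

### A.3 Theorem 2(a): Lower Bound

We use the following form of soft covering.

**Lemma 4.** *Let $L_1,\dots,L_M\ge0$ be identically distributed. Suppose that, given some $\sigma$-field, they are pairwise independent with mean one. Then for every $A>0$,*

$$E\Big|\frac1M\sum_jL_j-1\Big|\le\sqrt{A/M}+2E\big[L_1\mathbf 1\{L_1>A\}\big].$$

**Proof:** Split each $L_j$ according to whether $L_j\le A$, and center both parts conditionally. The average of the first parts has conditional variance at most $A/M$. The triangle inequality bounds the second parts. ∎

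**Sampling error.** Let $X$ be uniform on $\{-1,1\}^k$ with $2^k>M$. Let $\Phi_1,\dots,\Phi_M$ be products of coordinates over distinct nonempty subsets. These are pairwise independent uniform signs. Pad them with zeros to obtain a class $\mathcal H$ of $m$-dimensional representations.

Fix $p\in(\eta,1/2)$, and put $h=p(1-p)$ and $\lambda_p=\sqrt{1-3h}/(2h)$. Note that $\sum_tp_t^{-3}=4\lambda_p^2/h$. For $|\theta|\le N^{-1/4}$, let $q_\theta=(p,b_0,b_1)$ with

$$b_1=\tfrac12+(1-p)\theta,\qquad b_0=\tfrac12-p\theta .$$

Under $Q_\theta$, let $(T,Y)\sim q_\theta$ independently of $X$. Then $Q_\theta\in\mathcal P^\cap(\mathcal H)$ and its ATE is $\theta$. Its Fisher information is $\mathcal I(\theta)=4h+o(1)$, uniformly in $\theta$.

Let $\mu$ now be the $\sin^2$ density rescaled to $[-N^{-1/4},N^{-1/4}]$, whose information is $\mathcal I(\mu)=\pi^2\sqrt N$. The van Trees inequality gives, for every estimator,

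$$\int E_{Q_\theta}(\tilde\tau-\theta)^2\,d\mu\ge\frac1{N\int\mathcal I\,d\mu+\mathcal I(\mu)}=\frac{1-o(1)}{4hN}. \tag{S9}$$

If $\log M\le N^{1/4}$, the second term in Theorem 2(a) is negligible, and letting $p\downarrow\eta$ finishes the proof. Assume from now on that $\log M>N^{1/4}$.

**Hidden bias.** Fix $\gamma\in(0,1)$. Put $\iota=(1-\gamma)(\log M)/N\to0$ and $u=\sqrt{h\iota}$. For $\sigma=\pm1$, define

$$\delta_t=-\frac{\sigma u}{4\lambda_pp_t^2},\qquad \psi(t,y)=\frac{(2t-1)u}{p_t}+\frac{\delta_t(y-b_t)}{b_t(1-b_t)} .$$

Let $P_{\theta,\sigma,j}$ have the same law of $X$ and conditional law $q_\theta(t,y)\{1+\Phi_j(x)\psi(t,y)\}$. Under this law,

$$e=p+u\Phi_j,\qquad f_t=b_t+\Phi_j\,p_t\delta_t/e_t .$$

Every function of a sign is affine in it, so $P_{\theta,\sigma,j}\in\mathcal P^\cap(\mathcal H)$ for large $N$. Averaging over the sign shows that the ATE is $\theta+\sigma\beta$, where

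$$\beta=\frac{u^2}{4\lambda_p}\sum_t\frac1{p_t(p_t^2-u^2)}\ge\lambda_p\iota .$$

Uniformly in $\theta$, we have $\|\psi\|_\infty\to0$ and

$$E_{q_\theta}\psi^2=\frac{u^2}h+\sum_t\frac{p_t\delta_t^2}{b_t(1-b_t)}=\{2+o(1)\}\iota .$$

The likelihood ratios $L_j=\prod_i\{1+\Phi_j(X_i)\psi(T_i,Y_i)\}$ satisfy Lemma 4 under $Q_\theta^N$, conditionally on all the $(T_i,Y_i)$. Take $s=\gamma/4$ and $A=M^{1-\gamma/2}$. Taylor expansion gives $E(1+\Phi_j\psi)^{1+s}=1+\{1+o(1)\}s(1+s)\iota$. Therefore

$$E\big[L_1\mathbf 1\{L_1>A\}\big]\le A^{-s}EL_1^{1+s}\le M^{-\gamma^2/16+o(1)} .$$

Because $\log M>N^{1/4}$, Lemma 4 shows that $M^{-1}\sum_jP_{\theta,\sigma,j}^N$ is within $o(1/N)$ of $Q_\theta^N$ in total variation, uniformly in $\theta$ and $\sigma$.

We may clip any estimator to $[-1,1]$, so the loss is bounded. Its maximum risk is at least its average risk over $\theta\sim\mu$ and uniform $(\sigma,j)$. By (S9), that average is at least

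$$\int\frac12\sum_{\sigma=\pm1}E_{Q_\theta}(\tilde\tau-\theta-\sigma\beta)^2\,d\mu-o(1/N)\ \ge\ \frac{1-o(1)}{4hN}+\lambda_p^2\iota^2 .$$

Let $\gamma\downarrow0$ and $p\downarrow\eta$ after $N\to\infty$. ∎

### A.4 Theorem 2(b)

**Lemma 5.** *$\Delta$ is positive and continuous on $(0,\infty)$, and equals $\Delta_{\max}$ on $[\log2,\infty]$. Moreover, $\mathcal R_N^\cup(M)\le\Delta_{\max}^2+1/N$ for all $M$.*

**Proof:** The statistic $(2T-1)(Y-1/2)/(1-\eta)$ is bounded by one. Its conditional mean differs from $f_1-f_0$ by at most

$$\sum_t\Big(1-\frac{e_t}{1-\eta}\Big)\Big|f_t-\frac12\Big|\le\Delta_{\max}.$$

Its sample mean gives the risk bound. It has the same expectation under both members of any pair in (9), so $\Delta\le\Delta_{\max}$.

For equality, take $V$ constant and $U$ a fair bit that sets $e$ to $\eta$ or $1-\eta$. Under $P^\pm$, let

$$f_t=\frac12\pm\frac{2t-1}2\ \text{ where } e_t=\eta,\qquad f_t=\frac12\mp\frac{(2t-1)\eta}{2(1-\eta)}\ \text{ where } e_t=1-\eta .$$

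Both laws make $(T,Y)$ uniform. Their information is at most $\log2$, and their effects are $\pm\Delta_{\max}$.

Finally, let $0<\rho'<\rho<\infty$. Give a $\rho$-admissible pair weight $\rho'/\rho$. Put the remaining mass on a new value of $V$, on which the two laws agree and $U$ is constant. This shows $(\rho'/\rho)\Delta(\rho)\le\Delta(\rho')\le\Delta(\rho)$, which gives positivity and continuity. ∎

**Lower bound.** Take $0<\rho'<\rho''<\rho$ and a $\rho'$-admissible pair $P^\pm$ with common marginal $P^0$. Let $M'=\lfloor M/2\rfloor$ and $X=(V,\xi_1,\dots,\xi_{M'})$. Here $V$ has its law under $P^0$, and the $\xi_j$ are uniform variables independent of each other and of $V$.

Construct $U_{\sigma,j}$ from $(V,\xi_j)$ with conditional law $P^\sigma(U\in\cdot\mid V)$. Under $P_{\sigma,j}$, draw $(T,Y)$ from $P^\sigma(\cdot\mid V,U_{\sigma,j})$. This law has ATE $\tau(P^\sigma)$. Let $\mathcal H$ consist of the $2M'$ corresponding maps $(\mathrm{logit}\,e,f_0,f_1)$, padded with zeros. Then all these laws lie in $\mathcal P^\cap(\mathcal H)$.

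Under $Q$, draw $(T,Y)$ from $P^0(\cdot\mid V)$ instead. For each $\sigma$, the likelihood ratios $L_j=dP_{\sigma,j}^N/dQ^N$ satisfy Lemma 4 conditionally on all the $(V_i,T_i,Y_i)$. Take $A=e^{N\rho''}$. Then $A/M'\to0$, and

$$E_Q\big[L_1\mathbf 1\{L_1>A\}\big]=P_{\sigma,1}^N(\log L_1>N\rho'')\to0 .$$

The last limit is the law of large numbers, since each summand of $\log L_1$ has mean $I(U;T,Y\mid V)\le\rho'$.

Both mixtures over $j$ therefore approach $Q^N$ in total variation. Averaging the risk of a clipped estimator over the two signs gives

$$\liminf\mathcal R_N^\cap(M)\ge\tfrac14\{\tau(P^+)-\tau(P^-)\}^2 .$$

Take the supremum over pairs, let $\rho'\uparrow\rho$, and apply Lemma 5.

**Upper bound.** Lemma 5 covers $\rho=\infty$, so let $\rho<\infty$. Replace each $Y_i$ by a Bernoulli$(Y_i)$ draw, which leaves $e$ and $f$ unchanged. Use the dictionary in (S7), for which $\log J\le N\rho+o(N)$. Fix $\gamma>0$. Round the value of candidate $j$ to a fixed grid of mesh $\gamma$, obtaining a label $u_j(x)$ in a finite set $\mathcal U$.

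*Step 1: constructing strata.* By compactness, there is a finite set $\mathcal G\subset\mathcal Q$ of strictly positive laws such that the relatively open sets $\{q:q<e^\gamma g\text{ entrywise}\}$, $g\in\mathcal G$, cover $\mathcal Q$. Let $\omega_g(q)$ be a continuous partition of unity subordinate to this cover.

For each candidate $j$ and each map $\Gamma:\mathcal G\times\mathcal U\to\mathcal G$, define a test

$$K_{j,\Gamma}(g,x;t,y)=e^{-\gamma}\,\frac{\Gamma(g,u_j(x))(t,y)}{g(t,y)} .$$

The average $\sum_g\omega_g(q)K_{j,\Gamma}(g,x;\cdot)$ is continuous in $q$ and has $q$-mean at most one.

Start with equal weights on these tests. At step $i$, choose $q^{(i)}$ by applying Lemma 2 to the weighted sum of the averaged tests at $X_i$. Draw $V_i\in\mathcal G$ with probabilities $\omega_g(q^{(i)})$, and update the weights by $K_{j,\Gamma}(V_i,X_i;T_i,Y_i)$.

The average of the running products is again a supermartingale, and there are at most $e^{N\rho+o(N)}$ tests. By Markov's inequality, with probability tending to one,

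$$\frac1N\sum_i\log K_{j,\Gamma}(V_i,X_i;T_i,Y_i)\le\rho+2\gamma\quad\text{for all }j,\Gamma. \tag{S10}$$

This and the probability statements below are uniform in $\mathcal H$ and $P$.

*Step 2: an admissible law close to the data.* Let $j$ be a candidate within $2/N$ of the truth, and put $U_i=u_j(X_i)$. Define the random law

$$\bar P(g,u,t,y)=\frac1N\sum_i\mathbf 1\{V_i=g,U_i=u\}\,q^*(X_i)(t,y).$$

Its conditional laws given $(V,U)$ lie in $\mathcal Q$, by convexity. Each entry differs from the empirical law of $(V_i,U_i,T_i,Y_i)$ by an average of bounded martingale differences. So the two laws are within $N^{-1/4}$ in $\ell_1$ with probability tending to one.

Choose $\Gamma$ so that $\bar P(\cdot\mid g,u)\le e^\gamma\Gamma(g,u)$ on each nonempty cell. Then

$$I_{\bar P}(U;T,Y\mid V)\le E_{\bar P}\log\frac{\bar P(T,Y\mid V,U)}{V(T,Y)}\le E_{\bar P}\log K_{j,\Gamma}+2\gamma\le\rho+5\gamma .$$

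The first inequality holds because the difference is an average Kullback–Leibler divergence. The last holds for large $N$ by (S10), since $|\log K_{j,\Gamma}|$ is bounded by a constant depending only on $\gamma$ and $\eta$. Thus $\bar P$ is $(\rho+5\gamma)$-admissible.

Within a cell $(g,u)$, the mean outcome in arm $t$ under $\bar P$ is the average of $f_t(X_i)$ with weights $e_t(X_i)$. Either $e$ or $f$ varies by at most $C\gamma$ on the cell. In both cases, the weighted average is within $C\gamma$ of the unweighted one. Summing over cells and applying Chebyshev's inequality to $N^{-1}\sum_i(f_1-f_0)(X_i)$ gives $|\tau(\bar P)-\tau|\le C\gamma$ with probability tending to one.

*Step 3: the estimator.* Consider all $(\rho+5\gamma)$-admissible laws on $\mathcal G\times\mathcal U\times\{0,1\}^2$ whose $(V,T,Y)$ marginal is within $N^{-1/4}$ of the empirical marginal. Output the midpoint of the range of their effects, or $0$ if there are none. This rule does not use the unknown index $j$. By Step 2, the range contains $\tau(\bar P)$ with probability tending to one.

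The admissible laws on this fixed finite space form a compact set, on which $\tau(\cdot)$ is continuous. Any limit of pairs whose marginals are within $2N^{-1/4}$ of each other is a pair allowed in (9). So the half-width of the range is at most $\Delta(\rho+5\gamma)+o(1)$, uniformly in the data. Since the loss is bounded,

$$\limsup\mathcal R_N^\cup(M)\le\{\Delta(\rho+5\gamma)+C\gamma\}^2 .$$

Letting $\gamma\downarrow0$ and using Lemma 5 proves (b).

The final assertions of Theorem 2 follow from (a) and (b), by passing to subsequences on which $(\log M)/N$ converges in $[0,\infty]$. ∎
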